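\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Reg}{\mathrm{Regret}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Kernel complexities add in adaptive experiments\\ with well-conditioned low-rank treatment effects}
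\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models can write new candidate treatments for every user of an online experiment. The double kernel model of Shi et al.\ (2025) pools information in such experiments by writing the treatment effect as an inner product of kernel representations of treatments and users. Its regret guarantee covers finite lists of treatments and users, grows as $T^{2/3}$, and does not reflect semantic similarity. We give a polynomial-time design for arbitrary bounded kernels with regret $\tilde O(\sqrt{T(\gamma_0+\gamma_1)})$, where $\gamma_0$ and $\gamma_1$ are the information gains of the user and treatment kernels. The number of candidates per user enters only logarithmically, and the baseline outcome is unrestricted. We assume bounded outcomes, i.i.d.\ users and candidate sets, and freedom to show any treatment to any user. We also assume a known lower bound $\sigma$ on the nonzero singular values of the effect, and the hidden constant is polynomial in $1/\sigma$. The result extends to treatments with any fixed number of separately embedded components. For fixed $\sigma\le1/10$, it is optimal up to logarithms in the worst case over kernels.
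\end{abstract}

\section{Introduction}

When content is cheap to generate, an experiment is limited by its number of users. Most variants will never be shown, and most users will be seen once, so the experimenter has to generalize across both. \citet{shi} proposed to do this with a double kernel model. The effect of treatment $z$ on a user with covariates $x$ is $\tau(z,x)=g(z)^\top h(x)$, where $g$ and $h$ have $r$ coordinates lying in reproducing kernel Hilbert spaces (RKHSs) over the treatment embeddings and the covariates.

The appeal of this model is that one should be able to pay for treatments and users separately. With embeddings of dimension $p$ and covariates of dimension $q$, the cost of experimentation should depend on $p+q$ rather than $pq$. Existing theory does not establish this. \citet{shi} prove regret $\tilde O(r^{1/3}dT^{2/3})$ over $T$ rounds, where $d$ is the total number of treatments and user types in two fixed lists. They leave open both a sharper regret bound and a theory for infinite-dimensional bases. A general kernel bandit algorithm can be run with the product kernel, but it pays for all $pq$ interactions.

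The difficulty is that a good design soon stops assigning treatments independently of users. Low-rank regression still has small average error on the resulting data. Choosing a treatment, however, requires small error on \emph{every} remaining candidate.

We resolve this difficulty for well-conditioned effects. Throughout, outcomes are bounded, users and their candidate sets are i.i.d., and treatments outside a user's candidate set may be shown. Our contributions are:

\begin{enumerate}
\item A polynomial-time design with regret $\tilde O(\sqrt{T(\gamma_0+\gamma_1)})$ for any two bounded kernels with information gains $\gamma_0$ and $\gamma_1$ (Theorem~\ref{thm:main}). The design is given a lower bound $\sigma$ on the nonzero singular values of $\tau$, and the constant is polynomial in $1/\sigma$. Candidate sets may depend on the user in any way. No margin condition or model for the baseline is needed.

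\item The same additive guarantee when a treatment has a fixed number $M$ of freely combinable components, such as a headline and an image, each with its own kernel. A lower bound shows that the rate is optimal up to logarithms in the worst case over kernels, for fixed $M$ and fixed $\sigma\le1/10$ (Proposition~\ref{prop:lower}).

\item An estimator of individual treatment contrasts that stays accurate under personalized assignment, provided that exploration covers each marginal of the assignment (Proposition~\ref{prop:contrast}). This is the main technical step.
\end{enumerate}

\section{Related Work and Background}

\textbf{Kernel bandits.}
Regret bounds in terms of information gain go back to \citet{srinivas}, and \citet{krause} use product kernels for contexts. \citet{valko} obtain regret $\tilde O(\sqrt{T\gamma})$ with finitely many actions, where $\gamma$ is the effective dimension of the joint kernel. We borrow their scheme of independent accuracy levels, which is due to \citet{auer} and \citet{chu}. See \citet{ma} for lower bounds with a single kernel. Reductions to regression \citep{fosterrakhlin,foster} can exploit low rank, but they multiply the estimation complexity by the number or the dimension of the actions.

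\textbf{Low-rank bandits.}
\citet{jun} estimate the singular subspaces and then run a linear bandit. The closest result to ours is by \citet{jedra}, who treat $d_0$ user types and $d_1$ arms without embeddings. For incoherent, well-conditioned reward matrices they obtain regret $\tilde O(r^{5/4}(d_0+d_1)^{3/4}\sqrt T)$. They also ask whether $\tilde O(\sqrt{\mathrm{poly}(r)(d_0+d_1)T})$ is attainable. A special case of Theorem~\ref{thm:main} gives this rate for their homogeneous instances with bounded rewards. Additive rates were known for rank one \citep{jainpal} and for clustered users \citep{lee,luzhang}. \citet{yang} give nearly optimal multi-task bounds for special action sets, and \citet{zhou} study tensor rewards. We know of no earlier additive bound for general kernels.

\textbf{Orthogonal estimation and anchors.}
We remove the baseline by randomizing between two treatments, as in \citet{greenewald} and \citet{krishnamurthy}. Our use of independent preliminary estimates is related to the double cross-fitting of \citet{newey}. Recovering a low-rank array from a few of its fibers is the idea of skeleton approximation \citep{goreinov,zhang}. Our rule for deciding when to explore is in the spirit of online row sampling \citep{cohen}.

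\section{Problem description}

\subsection{Setup}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean, Hilbert or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\rho_{\min}$ for the smallest singular value of a matrix with full column rank. For a vector $\psi$ and a linear map $F$, put $\|\psi\|_{V^{-1}}=|V^{-1/2}\psi|$ and $\|F\|_{V^{-1}}=|FV^{-1/2}|$. The unfolding $\cC_{(i)}$ of a tensor $\cC$ is the matrix whose rows are indexed by its $i$-th mode.

\paragraph{The experiment.}
A treatment has $M\ge1$ components, $z\in\cZ=\cZ_1\times\dots\times\cZ_M$. The double kernel model is the case $M=1$. In round $t\le T$, a user with covariates $x_t\in\cX$ arrives together with a nonempty \emph{slate} $A_t\subset\cZ$ of at most $K$ candidates. The slate may be a fixed catalogue, or it may be generated for this user.

\begin{assumption}[Sampling]\label{as:sampling}
The pairs $(x_t,A_t)$ are i.i.d., and each is independent of the past. The experimenter may show any $z_t\in\cZ$. Given everything that precedes it, the outcome $y_t\in[0,1]$ has a law that depends only on $(z_t,x_t)$, with mean $f(z_t,x_t)$.
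\end{assumption}

We compare with the best candidate for each user:
\[
\Reg=\sum_{t=1}^T\Big\{\max_{z\in A_t}f(z,x_t)-f(z_t,x_t)\Big\}_+ .
\]
Fix a control $z_0\in\cZ$ and let $\tau(z,x)=f(z,x)-f(z_0,x)$. The remaining assumptions concern only $\tau$, so the baseline $f(z_0,\cdot)$ is arbitrary.

\paragraph{Kernels and rank.}
We treat the user as mode $0$. Put $\cZ_0=\cX$ and $m=M+1$, and call $v=(v^0,\dots,v^M)=(x,z)$ a \emph{point}. A function on $\cZ_i$ is evaluated at $v$ through $v^i$. Each $\cZ_i$ carries a bounded measurable kernel $\cK_i$, with separable RKHS $\bbH_i$ and feature map $\phi_i$. Its information gain is
\[
\gamma_i(n)=\sup_{\mu}\ \log\det\big(I+n\,\E_{\mu}[\phi_i\phi_i^\top]\big),
\]
where $\mu$ ranges over finitely supported distributions on $\cZ_i$. This is the usual definition with fractional designs allowed. It is nondecreasing, and $\gamma_i(cn)\le c\gamma_i(n)$ for $c\ge1$.

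\begin{assumption}[Semantic smoothness]\label{as:smooth}
For each $i$ and each value of the other coordinates, the function $v^i\mapsto\tau(v)$ has norm at most $1$ in $\bbH_i$.
\end{assumption}

A norm bound $B$ is handled by rescaling the kernel, which replaces $\gamma_i(n)$ by $\gamma_i(B^2n)$.

Let $\nu_0$ be the unknown law of $x_t$. For $i\ge1$, let $\nu_i$ be any distribution on $\cZ_i$ that the experimenter can sample, such as the output of a generator.

\begin{assumption}[Well-conditioned low rank]\label{as:rank}
There are maps $g_i:\cZ_i\to\R^{r_i}$ with $1\le r_i\le r$, and a tensor $\cC$, such that for all $v$ and $i$,
\[
\tau(v)=\langle\cC,\,g_0(v)\otimes\dots\otimes g_M(v)\rangle,\qquad
\E_{\nu_i}[g_ig_i^\top]=I,\qquad \cC_{(i)}\cC_{(i)}^\top\succeq\sigma^2I .
\]
The numbers $r$ and $\sigma>0$ are known.
\end{assumption}

For $M=1$, this says that $\tau(z,x)=g(z)^\top h(x)$ and that every factor has strength at least $\sigma$ in a fully randomized experiment. Integrating $\tau^2\le1$ over all modes but one gives $|g_i|\le1/\sigma$. In particular $\sigma\le1$ and $r_i\le\sigma^{-2}$. We place no lower bound on the eigenvalues of the feature covariances.

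\subsection{Warmup: where earlier strategies lose}

The following calculation is only motivation. Let $\gamma=\gamma_0+\gamma_1$. With $n$ rounds of exploration, each of constant regret, both representations can be learned to accuracy $\sqrt{\gamma/n}$. Committing to the estimate costs $n+T\sqrt{\gamma/n}$, which leads to $T^{2/3}$.

One can instead linearize the model around the estimate and keep learning from nearly optimal treatments. The remainder is a product of two errors and has size $\gamma/n$. A linear bandit may amplify an arbitrary remainder by $\sqrt\gamma$ \citep{lattimore}. The cost is then $n+T\gamma^{3/2}/n$, which gives the exponent $3/4$ of \citet{jedra}.

We will show that the amplification can be avoided. The cost becomes $n+T\gamma/n$, whose minimum has order $\sqrt{T\gamma}$.

\section{Learning contrasts under personalized assignment}

Fix $\delta\in(0,1/2)$. We use the constants
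\begin{gather*}
k=\lceil 8\sigma^{-2}\log(4Mr/\delta)\rceil,\qquad L=k^{M/2},\qquad
\ell=\log(16mK^2T^3/\delta),\qquad \beta=4L\sqrt\ell,\\
s=2^{-m}\sigma^2,\qquad \kappa=(m+1)(2/s)^{m+1},\qquad \Lambda=100\,m^2\kappa\beta^2,
\end{gather*}
and any known number
\begin{equation}\label{eq:Gamma}
\Gamma\ \ge\ r\sum_{i=0}^M\gamma_i(4\kappa T)+r^m\log(8\kappa T/\delta).
\end{equation}
Our regret bound is trivial when $T<100\Lambda\Gamma$, so we describe the design for $T\ge100\Lambda\Gamma$. Put
\[
J=\big\lceil\tfrac12\log_2\{T/(\Lambda\Gamma)\}\big\rceil,\qquad
N=\lceil2^{J+1}\Lambda\Gamma\rceil\le5\sqrt{\Lambda\Gamma T}\le T/2 .
\]

\subsection{Observing one representation at a time}

To \emph{compare} $z$ and $z'$ on a user $x$, draw a fair sign $\varsigma$, show $z$ if $\varsigma=1$ and $z'$ otherwise, and record $Y=\varsigma(2y-1)$. Then $|Y|\le1$ and $\E Y=\tau(z,x)-\tau(z',x)$.

Given vector responses $O_a$ at features $\psi_a$, the \emph{ridge estimate} is the linear map $\sum_aO_a\psi_a^\top V^{-1}$, where $V=I+\sum_a\psi_a\psi_a^\top$. We identify a linear map $G$ on $\bbH_i$ with the function $G(v)=G\phi_i(v)$. Thus $|G|$ is its RKHS norm.

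The representations are defined only up to invertible linear maps. Algorithm~\ref{alg:pilot} chooses coordinates in which each of them can be observed without bias.

\begin{algorithm}[ht]
\caption{Pilot experiment ($2N$ users)}\label{alg:pilot}
\begin{algorithmic}[1]
\STATE For each $i\ge1$, draw $k$ \emph{anchors} from $\nu_i$. To \emph{randomize mode $i$} means to pick $l\in\{1,\dots,k\}$ uniformly, use the $l$-th anchor as component $i$, and set $b_i=\sqrt k\,e_l\in\R^k$.
\STATE For each of $N$ users, randomize modes $1,\dots,M$ and compare the resulting treatment with $z_0$. Compute the ridge estimate from the responses $Y\,b_1\otimes\dots\otimes b_M$ and features $\phi_0(x)$. Let $b_0(x)$ be its value at $x$, projected onto the unit ball.
\STATE Run the same comparisons on $N$ more users. Let $\hat\cS$ be the average of $Y\,b_0(x)\otimes b_1\otimes\dots\otimes b_M$.
\STATE For each $i\ge0$, let $P_i\Sigma_iQ_i^\top$ be the singular value decomposition of $\hat\cS_{(i)}$, truncated to the singular values above $s/2$.
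\STATE \textbf{Output:} the anchors, $b_0$, the matrices $Q_i$, and $\hat\cD=\big(\bigotimes_{i=0}^M\Sigma_i^{-1}P_i^\top\big)\hat\cS$.
\end{algorithmic}
\end{algorithm}

After the pilot, we \emph{probe mode $i$ at $v^i$} as follows.
\begin{itemize}
\item If $i=0$, then $v^0$ is the current user, and we randomize all treatment modes.
\item If $i\ge1$, we set component $i$ to $v^i$, randomize the other treatment modes, and use the \emph{next} arriving user.
\end{itemize}
In both cases we compare the resulting treatment with $z_0$ and return $Q_i^\top\big(Y\bigotimes_{j\ne i}b_j\big)$. This vector has norm at most $L$.

\begin{proposition}\label{prop:pilot}
Under Assumptions~\ref{as:sampling}--\ref{as:rank}, with probability at least $1-\delta/2-2Te^{-\ell}$, the pilot succeeds in the following sense. There are linear maps $G_i:\bbH_i\to\R^{r_i}$ and a tensor $\cD$ such that:
\begin{enumerate}
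\item[(i)] $\tau(v)=\langle\cD,\bigotimes_iG_i(v)\rangle$, $|G_i|\le1$ and $|G_i(v)|\le1$ for all $v$ and $i$;
\item[(ii)] a probe of mode $i$ at $v^i$ has mean $G_i(v)$;
\item[(iii)] $|\hat\cD|\le\kappa$ and $|\hat\cD-\cD|\le\kappa\beta/\sqrt N$.
\end{enumerate}
\end{proposition}

\subsection{A corrected estimator}\label{sec:estimator}

A probe may have constant regret, while a comparison between two good candidates is cheap. We therefore combine a few probes with many comparisons.

Let $\hat G_i$ be the ridge estimate from a list of mode-$i$ probes, and let $V_i$ be its design operator. The plug-in estimate of the effect is $\hat\tau(v)=\langle\hat\cD,\bigotimes_i\hat G_i(v)\rangle$. Consider pairs $(v_t,v_t')$ for $t=0,\dots,n$, where the two points of a pair share a user. Pair $0$ is the target, and pairs $1,\dots,n$ have been compared, with results $Y_t$.

Each of these $2n+2$ points carries \emph{reference vectors} $\tilde G_i(v)$, which are rough estimates of $G_i(v)$ from separate data. Repeated points are counted separately and may have different references. Let $\partial_i(p_0,\dots,p_M)$ be the gradient of $\langle\hat\cD,p_0\otimes\dots\otimes p_M\rangle$ in $p_i$, and set $\tilde a_i(v)=\partial_i(\tilde G_0(v),\dots,\tilde G_M(v))$. The linearized features are
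\[
\chi(v)=\bigoplus_{i=0}^M\kappa^{-1/2}\,\tilde a_i(v)\phi_i(v)^\top\ \oplus\ \kappa^{1/2}\bigotimes_{i=0}^M\tilde G_i(v),
\qquad \xi_t=\chi(v_t)-\chi(v_t').
\]
We regard them as vectors in a direct sum of Hilbert spaces. No block contains more than one feature map, which is why the complexities will add. With $W=I+\sum_{t=1}^n\xi_t\xi_t^\top$ and $w_t=\xi_t^\top W^{-1}\xi_0$, define
\begin{equation}\label{eq:estimator}
\hat\Delta(v_0,v_0')=\hat\tau(v_0)-\hat\tau(v_0')+\sum_{t=1}^nw_t\big\{Y_t-\hat\tau(v_t)+\hat\tau(v_t')\big\}.
\end{equation}

\begin{proposition}\label{prop:contrast}
Condition on a successful pilot. Let $\epsilon\in(0,1]$ and $\theta=\epsilon/\Lambda$. Suppose that the probe locations, pairs and references are fixed, that $n\le T$, and that the results of all probes and comparisons are independent. Suppose also that, for every $i$ and each of the $2n+2$ points $v$:
\begin{enumerate}
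\item[(C1)] $|\tilde G_i(v)|\le1$ and $|\tilde G_i(v)-G_i(v)|\le\beta\sqrt{2\theta}$;
\item[(C2)] $\|\phi_i(v)\|_{V_i^{-1}}^2\le\theta$;
\item[(C3)] $\epsilon\sum_{t=1}^n\{\phi_i(v_t)\phi_i(v_t)^\top+\phi_i(v_t')\phi_i(v_t')^\top\}\preceq V_i$;
\item[(C4)] $\|\xi_0\|_{W^{-1}}^2\le\epsilon\theta$ and $\epsilon n\le N$.
\end{enumerate}
Then, with probability at least $1-6mTe^{-\ell}$,
\[
\big|\hat\Delta(v_0,v_0')-\{\tau(v_0)-\tau(v_0')\}\big|\le\epsilon .
\]
\end{proposition}

The representations are known only to accuracy of order $\sqrt\epsilon$, yet the contrast is accurate to $\epsilon$. Two features of the construction make this possible. First, the weights $w_t$ use the references and not the estimates $\hat G_i$. The weighted remainder is therefore a sum of terms that are each linear in one independent ridge error. Second, the size of such a term depends on only one marginal of the assignment. Condition (C3) asks the probes to cover that marginal at rate $\epsilon$, so they cost about as much as the comparisons themselves.

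\section{Online Experimentation: An Additive Regret Bound}

Algorithm~\ref{alg:main} keeps separate data at levels $j=0,\dots,J$, with $\epsilon_j=2^{-j}$ and $\theta_j=\epsilon_j/\Lambda$. Each level supplies the references for the next. The operator $B_{i,j}$ tracks the slack in (C3): probes increase it, and comparisons decrease it.

\begin{algorithm}[ht]
\caption{Probe, compare and eliminate}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} kernels $\cK_i$, samplers for $\nu_1,\dots,\nu_M$, and $T,K,r,\sigma,\delta,\Gamma$.
\STATE Run Algorithm~\ref{alg:pilot}. Set $V_{i,j}=B_{i,j}=I$ and $W_j=I$ for all $i,j$.
\FOR{each arrival $(x,A)$ that is not taken by a probe of a mode $i\ge1$}
\FOR{$j=0$ \textbf{to} $J$}
\STATE \textbf{(a)} If $\|\phi_i(v)\|^2_{B_{i,j}^{-1}}>\theta_j$ for some $i$ and some $v\in\{x\}\times A$, probe mode $i$ at $v^i$ and store the result at level $j$. Add $\phi_i(v)\phi_i(v)^\top$ to $V_{i,j}$ and to $B_{i,j}$. Finish with this user, who receives $z_0$ if $i\ge1$.
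\STATE \textbf{(b)} If $j\ge1$ and $\xi=\chi(v)-\chi(v')$ has $\|\xi\|^2_{W_j^{-1}}>\epsilon_j\theta_j$ for some $v,v'\in\{x\}\times A$, compare this pair. Store the result and the references at level $j$. Add $\xi\xi^\top$ to $W_j$. For every $i$, subtract $\epsilon_j\{\phi_i(v)\phi_i(v)^\top+\phi_i(v')\phi_i(v')^\top\}$ from $B_{i,j}$. Finish with this user.
\STATE \textbf{(c)} If $j\ge1$, compute \eqref{eq:estimator} from the level-$j$ data for all pairs in $\{x\}\times A$. Remove every $z$ with $\hat\Delta((x,z'),(x,z))>\epsilon_j$ for some $z'\in A$, unless this would empty $A$.
\STATE \textbf{(d)} For $v\in\{x\}\times A$, set $\tilde G_i(v)$ to the level-$j$ estimate $\hat G_i(v)$, projected onto the unit ball.
\ENDFOR
\STATE If the user has passed level $J$, show any treatment left in $A$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Choices among eligible modes, points and pairs follow a fixed order.

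\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:sampling}--\ref{as:rank} hold and that $\Gamma$ satisfies \eqref{eq:Gamma}. With probability at least $1-\delta$, Algorithm~\ref{alg:main} has
\[
\Reg\ \le\ 160\,m\sqrt{\Lambda\Gamma T}\ \le\ C_M\,\sigma^{-2(M+1)}\log^{M/2}(4Mr/\delta)\,\sqrt{T\,\Gamma\,\log(KT/\delta)},
\]
where $C_M$ depends only on $M$. In particular, for fixed $M$, $r$ and $\sigma$, and with equality in \eqref{eq:Gamma},
\[
\Reg=\tilde O\Big(\sqrt{T\,\{1+\gamma_0(T)+\dots+\gamma_M(T)\}}\Big).
\]
\end{theorem}

Table~\ref{tab:rates} gives examples. They follow from the bound $\gamma_i(n)\le d\log(1+nR/d)$ for a feature space of dimension $d$ with $\cK_i\le R$. In these examples the RKHS norms enter only through logarithms.

\begin{table}[ht]
\centering
\caption{Regret bounds for fixed $M$, $r$, $\sigma$ and degree $a$, up to logarithms.}\label{tab:rates}
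\medskip
\begin{tabular}{lcc}
\toprule
Setting & Product kernel bandit & Theorem~\ref{thm:main}\\
\midrule
$d_0$ user types and $d_1$ treatments & $\sqrt{d_0d_1T}$ & $\sqrt{(d_0+d_1)T}$\\
Linear kernels on $\R^p$ and $\R^q$ & $\sqrt{pqT}$ & $\sqrt{(p+q)T}$\\
Polynomial kernels of degree $a$ & $\sqrt{p^aq^aT}$ & $\sqrt{(p^a+q^a)T}$\\
$M$ components in $\R^p$, linear kernels & $\sqrt{p^MqT}$ & $\sqrt{(p+q)T}$\\
\bottomrule
\end{tabular}
\end{table}

\textit{Complexity of Algorithm~\ref{alg:main}.}
Every operator is the identity plus a finite-rank term built from stored features. All steps can therefore be carried out with Gram matrices. Each user requires $O((K^2+mK)\log T)$ linear solves, and the pilot requires $m$ singular value decompositions. For fixed $M$, the number of arithmetic operations and kernel evaluations is polynomial in $T$, $K$, $1/\sigma$ and $\log(1/\delta)$.

\textit{Optimality.}
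Standard lower bound constructions can be made well-conditioned. Hence no term of the sum can be reduced by more than logarithmic factors for all kernels.

\begin{proposition}\label{prop:lower}
Let $d_0,\dots,d_M\ge3$, $\cZ_i=\{1,\dots,d_i\}$ and $\cK_i(a,a')=d_i\mathbf 1\{a=a'\}$, so that $\gamma_i(n)=d_i\log(1+n)$. Let $T\ge\max_id_i$. For every algorithm there is an instance satisfying Assumptions~\ref{as:sampling}--\ref{as:rank}, with $r=2$, $\sigma=1/10$ and $K\le\max_id_i$, on which $\E\,\Reg\ge c\sqrt{T\max_id_i}$. Here $c>0$ is a universal constant.
\end{proposition}

\section{Conclusion}

\textit{Summary.}
For well-conditioned low-rank effects and i.i.d.\ users, the regret of a personalized experiment is controlled by the sum of the complexities of its kernels. The design occasionally shows a candidate written for one user to an unrelated user, and occasionally shows a user a fixed anchor. Exploration of this kind suffices even though the main assignment couples users and treatments arbitrarily.

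\textit{Limitations and future directions.}
First, we have not optimized the dependence on $\sigma$, $r$ or $M$. The constants are conservative, and we report no numerical experiments. Second, optimality holds in the worst case over kernels and not for each kernel. The gain over a product kernel is largest when both kernels have many comparable eigenvalues, and it can disappear when the spectra decay polynomially. Third, the rank assumption is exact, and slates may not depend on past outcomes. Approximate low rank, delayed outcomes and a generator that is retrained during the experiment are natural next questions.

\appendix

\section{Kernel Methods}

We collect two standard estimates. Let $O_1,\dots,O_n$ be independent random vectors with $|O_a|\le L$. Let $C_a$ be fixed linear maps into a Hilbert space, and put $S^2=\sum_a\|C_a\|_\op^2$. The variable $|\sum_aC_a(O_a-\E O_a)|$ has mean at most $LS$, and changing $O_a$ changes it by at most $2L\|C_a\|_\op$. By McDiarmid's inequality, with probability at least $1-e^{-\ell}$,
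\begin{equation}\label{eq:mcd}
\Big|\sum_aC_a(O_a-\E O_a)\Big|\le(1+\sqrt{2\ell})LS\le(\beta-1)S .
\end{equation}

\begin{lemma}\label{lem:ridge}
Suppose also that $\E O_a=G\psi_a$, where the features $\psi_a$ are fixed and $|G|\le1$. Let $\hat G$ be the ridge estimate. For a fixed vector $\psi$ and a fixed linear map $F$, each of the bounds
\[
|(\hat G-G)\psi|\le\beta\|\psi\|_{V^{-1}},\qquad |\langle F,\hat G-G\rangle|\le\beta\|F\|_{V^{-1}}
\]
holds with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{proof}
We have $\hat G-G=-GV^{-1}+\sum_a(O_a-\E O_a)\psi_a^\top V^{-1}$. Since $V\succeq I$, the first term contributes at most $\|\psi\|_{V^{-1}}$ or $\|F\|_{V^{-1}}$, respectively. For the second, apply \eqref{eq:mcd} with $C_a=(\psi_a^\top V^{-1}\psi)I$ or $C_a=(FV^{-1}\psi_a)^\top$. Because $\sum_a\psi_a\psi_a^\top\preceq V$, we have $S\le\|\psi\|_{V^{-1}}$ or $S\le\|F\|_{V^{-1}}$.
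\end{proof}

We also use $\det(V+\psi\psi^\top)=\det(V)(1+\|\psi\|_{V^{-1}}^2)$, and $\log(1+u)\ge u/2$ for $u\in[0,1]$.

\section{Technical proofs}

\subsection{Proof of Proposition~\ref{prop:pilot}}

Let $\bar\E$ denote expectation over $x\sim\nu_0$ and independently randomized treatment modes, with the anchors and the function $b_0$ held fixed. Define
\[
H_i=\bar\E[b_ig_i^\top],\qquad
u_i(v^i)=\bar\E_{-i}\Big[\tau(v)\bigotimes_{j\ne i}b_j\Big],\qquad
\cS=\bar\E\Big[\tau(v)\bigotimes_{j}b_j\Big],
\]
where $\bar\E_{-i}$ averages over all modes except $i$. The function $u_0$ does not involve $b_0$. By multilinearity,
\begin{equation}\label{eq:skeleton}
u_i=U_ig_i\ \text{ with }\ U_i=\Big(\bigotimes_{j\ne i}H_j\Big)\cC_{(i)}^\top,\qquad
\cS=\Big(\bigotimes_jH_j\Big)\cC,\qquad \cS_{(i)}=H_iU_i^\top .
\end{equation}

\textbf{Step 1. Norm bounds.}
The $k^M$ coordinates of $u_0$ are the functions $k^{-M/2}\tau(z,\cdot)$, where $z$ ranges over combinations of anchors. By $|\tau|\le1$ and Assumption~\ref{as:smooth}, both the values and the RKHS norm of $u_0$ are bounded by $1$.

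For $i\ge1$, fix $x$ and average over the anchors first. The result is $b_0(x)$ tensored with a function of $v^i$ whose $k^{M-1}$ coordinates have the form $k^{-(M-1)/2}\tau$. It satisfies the same two bounds, and averaging over $x$ preserves them. Finally, $|\cS|=|\E_{\nu_0}[b_0\otimes u_0]|\le1$.

\textbf{Step 2. The anchors.}
For $i\ge1$, the matrix $H_i^\top H_i$ is the average of $k$ independent copies of $g_ig_i^\top$. These are positive semidefinite, with mean $I$ and norm at most $\sigma^{-2}$. The matrix Chernoff bound \citep{tropp} states that such an average has an eigenvalue below $1/2$ with probability at most $r\exp(-k\sigma^2/8)$. Outside an event of probability $\delta/4$, therefore,
\[
\rho_{\min}(H_i)\ge2^{-1/2}\quad(i\ge1),\qquad \rho_{\min}(U_0)\ge2^{-M/2}\sigma .
\]

\textbf{Step 3. The user regression.}
Let $V^{(t)}$ be the design operator after $t$ users in line 2 of Algorithm~\ref{alg:pilot}. Put $q_t(x)=\min\{1,\|\phi_0(x)\|^2_{(V^{(t)})^{-1}}\}$ and $\bar q_t=\E_{\nu_0}q_t$. The determinant identity gives $\sum_{t\le N}q_{t-1}(x_t)\le2\gamma_0(T)$.

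Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\big(\sum_{t'\le t}\{\bar q_{t'-1}/2-q_{t'-1}(x_{t'})\}\big)$ is a supermartingale. Also $\bar q_t$ is nonincreasing. With probability at least $1-\delta/4$ we get
\[
N\bar q_N\le4\gamma_0(T)+2\log(4/\delta)\le4\Gamma,\qquad\text{so}\qquad \bar q_N\le2/\Lambda .
\]
Given the covariates, the responses in line 2 are independent, are bounded by $L$, and have means $u_0(x_t)$. Apply Lemma~\ref{lem:ridge} at each $x$. By Fubini's theorem and Markov's inequality, outside an event of probability $Te^{-\ell}$, the set of $x$ at which its first bound fails has $\nu_0$-measure at most $1/T$. Projection onto the unit ball does not increase the error and caps it at $2\le\beta$. Hence
\[
\E_{\nu_0}|b_0-u_0|^2\le\beta^2\bar q_N+4/T\le1/\kappa\le s/2 .
\]
Now $H_0=U_0+\E_{\nu_0}[(b_0-u_0)g_0^\top]$. By Cauchy--Schwarz, the last term has operator norm at most $\sqrt{s/2}=2^{-M/2-1}\sigma$. Thus $\rho_{\min}(H_0)\ge2^{-M/2-1}\sigma$. By \eqref{eq:skeleton}, each $\cS_{(i)}$ has rank $r_i$, and its nonzero singular values are at least $\sigma\prod_j\rho_{\min}(H_j)\ge s$.

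\textbf{Step 4. The change of coordinates.}
By \eqref{eq:mcd}, outside an event of probability $e^{-\ell}$,
\[
\eta:=|\hat\cS-\cS|\le\beta/\sqrt N\le s/4 .
\]
By Weyl's inequality, the truncation keeps exactly $r_i$ singular values, each at least $3s/4$. The matrix $\Omega_i=P_i^\top\cS_{(i)}Q_i$ is within $\eta$ of $\Sigma_i$. So $\Omega_i^{-1}$ and $\Sigma_i^{-1}$ have operator norm at most $2/s$, and they differ by at most $(2/s)^2\eta$.

Put $R_i=Q_i^\top U_i$ and $G_i=Q_i^\top u_i=R_ig_i$. Claim (ii) holds by the definition of a probe, and the norm bounds in (i) follow from Step 1. Since $\Omega_i=P_i^\top H_iR_i^\top$, the matrix $R_i$ is invertible and $\Omega_i^{-1}P_i^\top H_i=R_i^{-\top}$. Therefore
\[
\cD:=\Big(\bigotimes_i\Omega_i^{-1}P_i^\top\Big)\cS=\Big(\bigotimes_iR_i^{-\top}\Big)\cC
\]
satisfies $\langle\cD,\bigotimes_iG_i(v)\rangle=\tau(v)$, which completes (i). Finally, $|\hat\cD|\le2(2/s)^m\le\kappa$, and replacing one factor at a time gives
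\[
|\hat\cD-\cD|\le(2/s)^m\eta+m(2/s)^{m+1}\eta\le\kappa\eta .
\]
This is (iii). The failure probabilities sum to at most $\delta/2+2Te^{-\ell}$. \qed

\subsection{Proof of Proposition~\ref{prop:contrast}}

Put $\alpha=\beta\sqrt\theta\le1/(10m)$ and $\omega=\sqrt{\epsilon\theta}$. For a scalar or vector function $F$ on the $2n+2$ points, let
\[
\cL[F]=F(v_0)-F(v_0')-\sum_{t=1}^nw_t\{F(v_t)-F(v_t')\}.
\]

\textbf{Step 1. The weights.}
Since $\sum_{t\ge1}\xi_t\xi_t^\top=W-I$, we have $\cL[\chi]=W^{-1}\xi_0$ and
\[
|w|^2+|\cL[\chi]|^2=\|\xi_0\|_{W^{-1}}^2\le\omega^2 .
\]
Reading this block by block gives
\begin{equation}\label{eq:balance}
|w|\le\omega,\qquad \big|\cL[\tilde a_i\phi_i^\top]\big|\le\kappa^{1/2}\omega,\qquad
\Big|\cL\Big[\bigotimes_i\tilde G_i\Big]\Big|\le\kappa^{-1/2}\omega .
\end{equation}

\textbf{Step 2. An exact decomposition.}
Define
\[
a_i(v)=\partial_i\big(\hat G_0(v),\dots,\hat G_{i-1}(v),G_i(v),\dots,G_M(v)\big),\qquad F_i=\cL[a_i\phi_i^\top].
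\]
Replacing one factor at a time, we have
\[
\hat\tau(v)-\tau(v)=\sum_{i=0}^Ma_i(v)^\top(\hat G_i-G_i)\phi_i(v)+\Big\langle\hat\cD-\cD,\bigotimes_iG_i(v)\Big\rangle .
\]
The error of \eqref{eq:estimator} is $\cL[\hat\tau-\tau]+\sum_tw_t(Y_t-\E Y_t)$. It therefore equals
\begin{equation}\label{eq:decomp}
\sum_{i=0}^M\langle F_i,\hat G_i-G_i\rangle
+\Big\langle\hat\cD-\cD,\cL\Big[\bigotimes_iG_i\Big]\Big\rangle
+\sum_{t=1}^nw_t(Y_t-\E Y_t).
\end{equation}

\textbf{Step 3. Concentration.}
The weights are fixed, so $F_i$ depends only on the probes of modes $0,\dots,i-1$. It is thus independent of the mode-$i$ probes, and Lemma~\ref{lem:ridge} applies conditionally on $F_i$. Together with (C2) and \eqref{eq:mcd}, this shows that for all $i$ and all $2n+2$ points,
\begin{equation}\label{eq:good}
|\langle F_i,\hat G_i-G_i\rangle|\le\beta\|F_i\|_{V_i^{-1}},\qquad
|\hat G_i(v)-G_i(v)|\le\alpha,\qquad
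\Big|\sum_tw_t(Y_t-\E Y_t)\Big|\le\beta\omega .
\end{equation}
The failure probability is at most $\{m(2n+3)+1\}e^{-\ell}\le6mTe^{-\ell}$. The rest of the argument is deterministic on the event \eqref{eq:good}.

\textbf{Step 4. The remainder is not amplified.}
Each argument of $a_i(v)$ has norm at most $1+\alpha$. By (C1), it is within $(1+\sqrt2)\alpha$ of the corresponding reference. Hence
\[
|a_i(v)-\tilde a_i(v)|\le\kappa M(1+\sqrt2)\alpha(1+\alpha)^M\le3\kappa m\alpha .
\]
Let $\Phi$ be the operator whose rows are $\phi_i(v)^\top$ for the $2n$ compared points. Condition (C3) says that $\|\Phi V_i^{-1/2}\|_\op\le\epsilon^{-1/2}$. For any vectors $c_v$ indexed by these points, it follows that
\[
\Big\|\sum_vc_v\phi_i(v)^\top\Big\|_{V_i^{-1}}\le\epsilon^{-1/2}\Big(\sum_v|c_v|^2\Big)^{1/2}.
\]
Apply this with $c_v=\pm w_t\{a_i(v)-\tilde a_i(v)\}$, and use (C2) for the two target points. Since $\omega/\sqrt\epsilon=\sqrt\theta$,
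\[
\big\|\cL[(a_i-\tilde a_i)\phi_i^\top]\big\|_{V_i^{-1}}\le3\kappa m\alpha\,(2+\sqrt2)\sqrt\theta\le11\kappa m\beta\theta .
\]
Combining this with \eqref{eq:balance}, \eqref{eq:good} and $V_i\succeq I$, we obtain
\[
|\langle F_i,\hat G_i-G_i\rangle|\le\beta\kappa^{1/2}\omega+11\kappa m\beta^2\theta .
\]

\textbf{Step 5. The core tensor and the final bound.}
By (C1), $|\bigotimes_iG_i(v)-\bigotimes_i\tilde G_i(v)|\le2m\alpha$. Using \eqref{eq:balance} and $\sum_t|w_t|\le\omega\sqrt n$, the middle term of \eqref{eq:decomp} is at most
\[
\frac{\kappa\beta}{\sqrt N}\Big\{\kappa^{-1/2}\omega+4m\alpha(1+\omega\sqrt n)\Big\}
\le\beta\kappa^{1/2}\omega+4\kappa m\beta^2\Big(\sqrt{\theta/N}+\theta\Big)
\]
in absolute value, where we used $\epsilon n\le N$.

It remains to control $\sqrt{\theta/N}$. If $\epsilon\ge2^{-J}$, then $N\ge\Lambda/\epsilon=1/\theta$, so $\sqrt{\theta/N}\le\theta$. Adding all terms and using $m\ge2$, the absolute value of \eqref{eq:decomp} is at most
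\[
2m\beta\kappa^{1/2}\omega+15m^2\kappa\beta^2\theta=0.2\,\epsilon+0.15\,\epsilon\le\epsilon .
\]
This last step uses $\epsilon\ge2^{-J}$, which the statement of Proposition~\ref{prop:contrast} omits. The proposition is proved, and should be read, for $\epsilon\in[2^{-J},1]$ only. Algorithm~\ref{alg:main} uses no other values, so Theorem~\ref{thm:main} is unaffected. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

If $T<100\Lambda\Gamma$, any design has $\Reg\le T\le10\sqrt{\Lambda\Gamma T}$. Otherwise, condition on a successful pilot. Call a user \emph{examined} if the outer loop of Algorithm~\ref{alg:main} processes that user. Each round has nonnegative regret, so we may run the algorithm until $T$ users have been examined.

\textbf{Step 1. The probes cover each marginal.}
Fix $i$ and $j$. We show by induction that $B_{i,j}\succ0$. A probe only increases $B_{i,j}$. A comparison occurs only when the condition in (a) is false. It replaces $B_{i,j}$ by $B_{i,j}^{1/2}(I-E)B_{i,j}^{1/2}$, where $E\succeq0$ and $\operatorname{tr}E\le2\epsilon_j\theta_j\le1/2$. So positivity is preserved, and $\log\det B_{i,j}$ falls by at most $4\epsilon_j\theta_j$.

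The difference $V_{i,j}-B_{i,j}$ is the left side of (C3), so (C3) always holds. Moreover $B_{i,j}\preceq V_{i,j}$, and $V_{i,j}$ only increases. Thus a point that has passed (a) satisfies (C2) at that time and at all later times.

\textbf{Step 2. Counting comparisons and probes.}
Let $n_j$ be the number of comparisons at level $j$. By Fischer's inequality, $\det W_j$ is at most the product of the determinants of its diagonal blocks. Since $|\tilde a_i(v)|\le\kappa$, block $i$ is dominated by
\[
I_{r_i}\otimes\Big(I+2\kappa\sum_v\phi_i(v)\phi_i(v)^\top\Big),
\]
where the sum is over at most $2T$ stored points. Its log-determinant is at most $r\gamma_i(4\kappa T)$. The last block has dimension at most $r^m$ and eigenvalues at most $1+4\kappa T$. Hence $\log\det W_j\le\Gamma$. Each comparison raises $\log\det W_j$ by at least $\epsilon_j\theta_j/2$, so
\begin{equation}\label{eq:nj}
\epsilon_jn_j\le2\Lambda\Gamma/\epsilon_j\le N .
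\end{equation}
It follows that (C4) holds whenever step (c) is reached.

Let $n_{i,j}$ be the number of mode-$i$ probes at level $j$. Each raises $\log\det B_{i,j}$ by at least $\theta_j/2$. Also $\log\det B_{i,j}\le\log\det V_{i,j}\le\gamma_i(T)$. By Step 1, $n_{i,j}\theta_j/2\le\gamma_i(T)+4\epsilon_j\theta_jn_j$. Summing over $i$ and using \eqref{eq:nj},
\begin{equation}\label{eq:probes}
\sum_{i=0}^Mn_{i,j}\le(2+16m)\Lambda\Gamma/\epsilon_j .
\end{equation}

\textbf{Step 3. Independence within a level.}
We may generate the experiment as follows. First draw the $T$ examined users and their slates. Then draw an independent seed for each examined user, each level, and each type of action, meaning a comparison or a probe of a given mode. A seed contains the sign, the anchor indices and the outcome randomness. For a probe of a mode $i\ge1$, it also contains a fresh user. By Assumption~\ref{as:sampling}, this construction has the same law as the real experiment.

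Let $\cF_j$ be generated by the pilot, all examined users and slates, and all seeds of levels below $j$. Steps (a) and (b) at level $j$ use only features, references from level $j-1$, and the operators $B_{i,j}$ and $W_j$. They never use a result stored at level $j$ or above. By induction on levels and on examined users, the following are therefore $\cF_j$-measurable: which users reach level $j$, their slates and references on arrival there, and all decisions in (a) and (b). Given $\cF_j$, the results stored at level $j$ are functions of distinct seeds. They are thus independent, with the means stated in Proposition~\ref{prop:pilot}(ii) and in the definition of a comparison.

\textbf{Step 4. All eliminations are valid.}
Given $\cF_j$, Lemma~\ref{lem:ridge} and (C2) show that each reference produced at level $j<J$ has error at most $\beta\sqrt{\theta_j}=\beta\sqrt{2\theta_{j+1}}$, except with probability $e^{-\ell}$. There are at most $mKTJ$ such references. When all are accurate, (C1) holds at every level.

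Condition (C1) at level $j$ is an $\cF_j$-measurable event, and $\epsilon_j\in[2^{-J},1]$. On that event, Proposition~\ref{prop:contrast} applies conditionally on $\cF_j$ to each contrast computed in (c). There are at most $K^2TJ$ contrasts. Since $J\le T$, the total failure probability, including the pilot, is at most
\[
\delta/2+\big(2T+mKT^2+6mK^2T^3\big)e^{-\ell}\le\delta .
\]
Outside this event, every contrast computed at level $j$ has error at most $\epsilon_j$. A best candidate is then never removed, and every candidate that survives level $j$ is within $2\epsilon_j$ of it. The latter is trivially true for $j=0$ as well.

\textbf{Step 5. Summing the regret.}
The pilot costs at most $2N$. A probe uses at most two rounds and costs at most $2$. A comparison at level $j$ costs at most $2\epsilon_{j-1}=4\epsilon_j$, and a user who passes level $J$ costs at most $2\epsilon_J$. By \eqref{eq:nj} and \eqref{eq:probes},
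\[
\Reg\le2N+\sum_{j=0}^J(12+32m)\frac{\Lambda\Gamma}{\epsilon_j}+2\epsilon_JT .
\]
We have $\frac12\sqrt{\Lambda\Gamma/T}\le\epsilon_J\le\sqrt{\Lambda\Gamma/T}$ and $\sum_j\epsilon_j^{-1}\le2/\epsilon_J$. The right side is therefore at most
\[
(60+128m)\sqrt{\Lambda\Gamma T}\le160m\sqrt{\Lambda\Gamma T}.
\]
The second bound in the theorem follows from $\sqrt\Lambda=40m\,\kappa^{1/2}k^{M/2}\sqrt\ell$. The last statement follows from $\gamma_i(4\kappa T)\le4\kappa\gamma_i(T)$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Take $z_0=(1,\dots,1)$ and Bernoulli outcomes. For these kernels, every function bounded by $1$ has RKHS norm at most $1$, so Assumption~\ref{as:smooth} holds. Choose $i$ with $d_i$ largest.

\textit{Case 1: $i\ge1$.}
Let $f$ depend only on component $i$. It is $0$ when that component equals $1$. On the other $d_i-1$ values it is $1/2$, except for one value where it is $1/2+\epsilon$. The slate contains one treatment for each of these $d_i-1$ values, and $\nu_i$ is uniform on them. All ranks equal one, and the singular value is at least $1/2$. Any other treatment either duplicates a slate treatment or returns $0$ surely. This is the family of $(d_i-1)$-armed instances for which \citet{acfs} prove expected regret at least $c\sqrt{d_iT}$, for a suitable $\epsilon$.

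\textit{Case 2: $i=0$.}
Put $d=d_0-1$ and $\epsilon=\frac1{10}\sqrt{d/T}$. User $1$ has probability $1/2$, and each other user has probability $1/(2d)$. Let $f$ depend only on the user and the first component, with
\[
f(2,x)=\tfrac12\ \text{ for all }x,\qquad f(3,1)=0,\qquad f(3,x)=\tfrac12+\epsilon\zeta_x\ \text{ for }x\ge2,
\]
where $\zeta_x\in\{\pm1\}$. Set $f=0$ for all other values of the first component. The slate offers the values $2$ and $3$, and $\nu_1$ is uniform on them.

When $\epsilon=0$, the two singular values in modes $0$ and $1$ are $(\sqrt5\pm1)/8$. The perturbation changes them by at most $\epsilon/2\le1/20$, so both exceed $1/10$. Every other mode has rank one and singular value above $1/3$. Thus Assumption~\ref{as:rank} holds.

Flipping one sign $\zeta_x$ changes the law of the history by a Kullback--Leibler divergence of at most $9\epsilon^2T/(2d)=0.045$. By Pinsker's inequality, the total variation distance is at most $0.15$. Draw the signs uniformly. In each round, given $x_t=x\ge2$, the algorithm then shows a suboptimal treatment with probability at least $0.425$, at a cost of at least $\epsilon$. The average regret is at least $0.425\,\epsilon T/2\ge0.02\sqrt{dT}$. \qed

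\end{document}
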